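\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newcommand{\SP}{\textsc{Spacing}}
\newcommand{\SPH}{\textsc{Spacing}\ensuremath{_h}}
\newcommand{\SPB}{\textsc{Spacing}\ensuremath{_{SB}}}
\newcommand{\KR}{\ensuremath{k}-\textsc{Rhythms}}
\newcommand{\HR}{\textsc{Horizon-Rhythms}}
\newcommand{\DC}{\emph{DC}}
\newcommand{\LL}{\mathcal{L}}

\title{Asynchronous Rhythms Is NEXP-Complete\\ for Some Fixed Number of Voices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In the asynchronous rhythms problem, each voice repeats a pattern with a given period and a given number of onsets, and no two voices may sound on the same beat. This is the satisfiability problem of the multi-voice \SP\ constraint on full domains. We prove that there is a (large) constant $h_0$ such that, with numbers in binary, the problem is NEXP-complete for at most $h_0$ voices. This holds when every pattern is played $k$ times, for any fixed $k\ge 3$, and also when all voices stop at a common horizon. These problems are therefore unconditionally outside NP, and they can be solved in time polynomial in the length of the piece iff $\mathrm{E}=\mathrm{NE}$. We also show that, for interchangeable onsets and arbitrary domains, enforcing domain consistency is polynomial for two voices and NP-hard for three.
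\end{abstract}

\section{Introduction}

When rhythmic patterns of different lengths are looped together, they drift against each other, and onsets that start apart may later coincide. A composer who wants to avoid this for the duration of a piece faces the \emph{asynchronous rhythms} problem described by Truchet~\cite{truchet}. Narodytska, Skočovský and Walsh~\cite{nsw} modeled it with their global \SP\ constraint. They gave a polynomial propagator for one voice and proved that propagating two voices together is NP-hard.

Their reduction writes a formula into the domains of the variables, and it relies on the onsets of a voice being distinguishable. The basic musical problem has neither feature. An instance is a short list of periods and onset counts, and nothing else is prescribed. Such benchmarks seem to leave no room for encoding a hard problem, and hardness is often proved for a variant with preassigned values instead, as for $n$-Queens~\cite{gjn}. We show that asynchronous rhythms needs no such help. A constant number of periods and onset counts can encode any nondeterministic exponential-time computation.

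The closest hardness results are in periodic scheduling. With one onset per voice and an infinite horizon, we get the periodic maintenance problem. It is NP-complete~\cite{mok}, even at density one and in unary~\cite{kls}. Pinwheel scheduling, which only bounds the gaps from above, is PSPACE-complete~\cite{fotakis}. All these reductions use a growing number of tasks, and we know of no earlier hardness result for a bounded number of voices on full domains. The idea of fixing the rules and putting the input into a length is taken from Gottesman and Irani~\cite{gi}, who used it for tilings of a square. The main work here is to make voices obey such rules when we can neither tell them where to play nor choose which pairs interact.

Section 2 gives the background and Section 3 states the main theorem. Section 4 prepares two auxiliary problems. Sections 5 and 6 prove the main theorem for a common number of repetitions and for a common horizon. Sections 7 and 8 examine instances with few voices, few repetitions or low density.

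\section{Background}

\subsection{The \SP\ Constraints}

Intervals of beats and positions are sets of integers. We write $A+s=\{a+s \mid a\in A\}$, and similarly $A+B$ and $sA$. A \emph{support} for a constraint is a satisfying assignment drawn from the domains. Enforcing \emph{domain consistency} (\DC) removes the values that occur in no support. In particular, it decides whether a support exists.

Let $X=[X_0,\dots,X_{n-1}]$. The following constraints are from~\cite{nsw}.
\begin{itemize}
\item $\textsc{Spacing1}(S,p,k,X)$ holds iff each value of $S$ occurs exactly on the places $a,a+p,\dots,a+(k-1)p$, for some $a\in[0,p)$.
\item \SPH\ is a conjunction of $h$ such constraints with disjoint sets $S_1,\dots,S_h$ and the same $k$. The domains are \emph{full} if each is $S_1\cup\dots\cup S_h\cup\{0\}$, where $0$ denotes silence.
\item $\SPB(d,m,p,k,X)$ is the version of \textsc{Spacing1} in which all $m$ onsets are represented by one value $d$.
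\end{itemize}

\subsection{Exponential Time}

E and NE are the classes of languages decidable in deterministic and nondeterministic time $2^{O(b)}$ on inputs of $b$ bits. EXP and NEXP allow time $2^{b^{O(1)}}$. The nondeterministic time hierarchy gives $\mathrm{NP}\ne\mathrm{NEXP}$~\cite{sfm}. By padding, $\mathrm{E}=\mathrm{NE}$ implies $\mathrm{EXP}=\mathrm{NEXP}$.

Let $\LL$ be the set of positive integers whose binary expansion encodes a nondeterministic machine, an input, and a binary time bound within which the machine accepts that input. As is standard, $\LL$ is in NE and is NEXP-complete. Every language in NE reduces to $\LL$ in polynomial time with outputs of linear length.

\section{The Asynchronous Rhythms Problem}

\begin{definition}
A \emph{voice} $(p,m)$ has a period $p$ and a number of onsets $m\le p$. A \emph{pattern} for it is a set $A\subseteq[0,p)$ with $|A|=m$. Given a horizon $H\ge p$, the voice \emph{plays} the beats $t\in[0,H)$ with $t \bmod p\in A$. An instance consists of voices $(p_l,m_l)$ with horizons $H_l$, for $1\le l\le h$. A \emph{solution} is a choice of patterns such that no beat is played by two voices. The \emph{length} of the instance is $n=\max_l H_l$.

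In \KR\ we have $H_l=kp_l$ for all $l$. In \HR\ all $H_l$ are equal.
\end{definition}

Thus \KR\ asks whether \SPH, with $|S_l|=m_l$, has a support on full domains. \HR\ is Truchet's formulation. Both $k$-\textsc{Rhythms} and its hardness are also covered by the model of~\cite{nsw} in which each voice has its own number of repetitions.

For example, take the voices $(5,2)$ and $(7,2)$ with horizons 20 and 21, as in~\cite{nsw}. The patterns $\{0,2\}$ and $\{4,6\}$ form a solution. The first voice plays $0,2,5,7,10,12,15,17$, and the second plays $4,6,11,13,18,20$.

\begin{theorem}\label{thm:main}
There is a constant $h_0$ such that, for every $h\ge h_0$, the following problems are NEXP-complete when restricted to at most $h$ voices, with numbers in binary:
\begin{enumerate}
\item[(1)] \KR, for each fixed $k\ge3$;
\item[(2)] \HR.
\end{enumerate}
\end{theorem}

Both problems are in NE, since we can guess the patterns and inspect all $n$ beats. The next three sections reduce $\LL$ to them. Both reductions map an integer $N$ to an instance of length $(N+2)^{O(1)}$.

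\section{Shift Systems and Interval Tilings}

\begin{definition}
A \emph{shift system} has a length $L$, a set $V$ of \emph{types}, a count $\mu_v\in[0,L]$ for each type, and a list of \emph{rules} $(v,v',s)$. Here $v,v'\in V$ and $0\le s\le L$, with $v\neq v'$ if $s=0$. A family of sets $B_v\subseteq[0,L)$ is \emph{admissible} if $(B_v+s)\cap B_{v'}=\emptyset$ for every rule. It is \emph{exact} if $|B_v|=\mu_v$ for all $v$.
\end{definition}

The next lemma is a variant of the usual tableau construction for tilings and periodically specified problems~\cite{gi,mhrs}. We give the proof because the counts must be known without knowing the computation.

\begin{lemma}\label{lem:shift}
From $N$ in binary we can compute in polynomial time a shift system with $L\le(N+2)^{O(1)}$ and a constant number of types and rules, such that:
\begin{enumerate}
\item[(a)] if $N\in\LL$, there is an exact admissible family;
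\item[(b)] if some admissible family has $\sum_v|B_v|\ge\sum_v\mu_v$, then $N\in\LL$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\LL\in\mathrm{NE}$, there are a deterministic one-tape machine and a constant $c\ge2$ with the following properties, where $W=(N+2)^c$. Started on $\triangleright\,\mathtt{a}^N y$ with $y\in\{0,1\}^{W-N-2}$, the machine stays on these $W-1$ cells and halts within $W$ steps. It accepts for some $y$ iff $N\in\LL$. It starts on $\triangleright$ in state $q_0$, and it accepts by resting there forever in state $q_{\rm acc}$.

Write each configuration as $\#$ followed by its $W-1$ cells, with the state attached to the scanned cell. Concatenating the configurations gives a word $x_0x_1\dots$ over a fixed alphabet $\Gamma$. Put $x_{-1}=\#$. There is a fixed function $\varphi$, with $\varphi(\cdot,\#,\cdot)=\#$, such that
\[ x_{u+W}=\varphi(x_{u-1},x_u,x_{u+1}) \qquad (u\ge0). \]
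The machine accepts iff $x_{W^2+1}=(q_{\rm acc},\triangleright)$.

Let $L_0=W^2+2$ and $L=L_0+2W|\Gamma|^3L_0+1$. There are three kinds of types.
\begin{itemize}
\item The \emph{letters} are the triples in $\Gamma^3$, each with count $L_0$, and a blank with count $L-|\Gamma|^3L_0$.
\item The \emph{zones} are the seven intervals in the table below. The count of a zone is its length.
\item The type $*$ has count $L$.
\end{itemize}
\begin{center}
\begin{tabular}{l|l}
zone & permitted letters\\ \hline
$\{0\}$ & triples with middle symbol $\#$\\
$\{1\}$ & triples with middle symbol $(q_0,\triangleright)$\\
$[2,N+2)$ & triples with middle symbol $\mathtt a$\\
$[N+2,W)$ & triples with middle symbol $0$ or $1$\\
$[W,W^2+1)$ & all triples\\
$\{W^2+1\}$ & triples with middle symbol $(q_{\rm acc},\triangleright)$\\
$[L_0,L)$ & all triples and the blank
\end{tabular}
\end{center}
The counts sum to $3L$. The rules are:
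\begin{itemize}
\item $(v,v',0)$ for any two distinct letters, and for any two distinct zones;
\item $(z,v,0)$ whenever zone $z$ does not permit letter $v$;
\item $(*,z,j)$ and $(z,*,L-i)$ for each zone $z=[i,j)$;
\item for triples $v=(\alpha,\beta,\gamma)$ and $v'=(\alpha',\beta',\gamma')$, the rule $(v,v',1)$ unless $(\alpha',\beta')=(\beta,\gamma)$, and the rule $(v,v',W)$ unless $\beta'=\varphi(\alpha,\beta,\gamma)$.
\end{itemize}

For (a), let $B_*=[0,L)$ and $B_z=z$. Take an accepting computation, and put the letter $(x_{u-1},x_u,x_{u+1})$ on each position $u<L_0$. Each triple has now been used at most $L_0$ times. Put the missing copies on distinct positions $L_0+2Wj$ with $1\le j\le|\Gamma|^3L_0$, and put blanks everywhere else. Each added triple is more than $W$ away from every other triple, so all rules hold.

For (b), the sets of the letters are pairwise disjoint, and so are the sets of the zones. A total of $3L$ forces both families to partition $[0,L)$, and it forces $B_*=[0,L)$. The rules with $*$ give $B_z\subseteq z$, hence $B_z=z$. So each $u<L_0$ carries a permitted triple. The first $W$ middle symbols form an initial configuration. By the rules with shifts $1$ and $W$ and induction on $u$, the middle symbols on $[0,L_0)$ spell the computation from that configuration. The zone $\{W^2+1\}$ shows that it accepts. \qed
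\end{proof}

\begin{definition}
An \emph{interval tiling instance} has a length $T$, nonempty \emph{tiles} $F_i\subseteq[0,T)$, and multiplicities $m_i$ with $\sum_i m_i|F_i|=T$. It is \emph{solvable} if there are sets $U_i\subseteq\mathbb Z$ with $|U_i|=m_i$ such that the sets $U_i+f$, over all $i$ and all $f\in F_i$, partition $[0,T)$. Its number of \emph{cells} is $\sum_i|F_i|$.
\end{definition}

\begin{lemma}\label{lem:tile}
Take a shift system with $\rho$ rules and any $T\ge2(|V|+\rho)L$. In polynomial time we can build an interval tiling instance of length $T$, with at most $4|V|+2\rho+1$ cells, that is solvable iff there is an exact admissible family. If each type occurs at most $d$ times in the rules, each tile has at most $d+2$ cells.
\end{lemma}

\begin{proof}
Let $V=\{0,\dots,|V|-1\}$. Give the $e$th rule the segment $[\pi_e,\pi_e+2L)$, where $\pi_e=|V|L+2(e-1)L$. For each type $v$ create two tiles:
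\begin{itemize}
\item $F'_v=\{vL,\;T-(v+1)L\}$, with multiplicity $L-\mu_v$;
\item $F_v$, with multiplicity $\mu_v$. It consists of $F'_v$, the cell $\pi_e+s$ for each rule $e=(v,\cdot,s)$, and the cell $\pi_e$ for each rule $e=(\cdot,v,s)$.
\end{itemize}
Add the tile $\{0\}$ with the multiplicity that brings the total size to $T$.

Consider a tiling. Suppose inductively that $[0,vL)$ and $[T-vL,T)$ are filled by tiles of types below $v$. Then $F_v$ and $F'_v$ can only be translated by amounts in $[0,L)$. There are $L$ such translates and they are disjoint, so they fill the next $L$ places at both ends. This completes the induction. Let $B_v\subseteq[0,L)$ be the set of translations of $F_v$. In the segment of a rule $(v,v',s)$, the tiles are disjoint iff $(B_v+s)\cap B_{v'}=\emptyset$. So the family is exact and admissible.

Conversely, translate $F_v$ by $B_v$ and $F'_v$ by $[0,L)\setminus B_v$, and fill the remaining places with the tile $\{0\}$. \qed
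\end{proof}

\section{The $h$-Voice Constraint on Full Domains (\KR)}

Fix $k\ge3$. In this section every pattern is played $k$ times. A solution \emph{occupies} the beats that are played in it. The occupied set depends on the solution, but its size $k\sum_l m_l$ does not.

We force patterns by counting. If the occupied set is $Z$ and we add a voice with period $p$ and $p-|Z\cap[0,p)|$ onsets, then its pattern must be $[0,p)\setminus Z$. The next two lemmas use this to copy an unknown set, and then to compare it with a shift of itself.

\begin{lemma}[copying]\label{lem:copy}
Let a solution occupy $Y\subseteq[0,E)$, with $|Y|=\sigma$. It extends in exactly one way to the two further voices $(E,\,E-\sigma)$ and $((k-1)E,\,(k-2)\sigma)$. The extension occupies
\[ \bigl([0,kE)\setminus((k-1)E+Y)\bigr)\;\cup\;(EJ+Y), \]
where $J=\{j+i(k-1)\mid 1\le j\le k-2,\ 1\le i\le k-1\}$. We have $\min J=k$ and $\max J=k^2-k-1$.
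\end{lemma}

\begin{proof}
The first pattern must be $[0,E)\setminus Y$. The free beats below $kE$ are then the sets $jE+Y$ for $1\le j\le k-1$. The second pattern must consist of those with $j\le k-2$. Its later repetitions form $EJ+Y$. They lie at or beyond $kE$, so they collide with nothing. \qed
\end{proof}

Call a set $Y$ \emph{$\Delta$-closed} if $y\in Y$ and $y\ge\Delta$ imply $y-\Delta\in Y$.

\begin{lemma}[testing]\label{lem:test}
Given $M\ge1$ and $\sigma,\Delta\in[0,M]$, we can compute four voices, with periods at most $k^3M$, that have the following property. A solution that occupies a set $Y\subseteq[0,M)$ of size $\sigma$ extends to these voices iff $Y$ is $\Delta$-closed.
\end{lemma}

\begin{proof}
The first two voices come from Lemma~\ref{lem:copy} with $E=kM$. The only free beats below $k^2M$ are then $k(k-1)M+Y$. The third voice is $((k^2-k+1)M,\,\sigma)$, and it must take exactly these beats. Its later repetitions are the sets $iM+Y$ with
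\[ i=k(k-1)+j(k^2-k+1),\qquad 1\le j\le k-1 . \]
These numbers $i$ exceed $k^2$ and satisfy $i\equiv j\pmod k$. So they are not in $kJ$, and there is no collision. Let $I$ consist of these numbers and the elements of $kJ$. The occupied set is now
\[ Z=[0,k^2M)\cup(MI+Y). \]
The least element of $I$ is $k^2$. The greatest is $\tau=(k-1)(k^2+1)\ge2k^2+2$, and it is the only element congruent to $-1$ modulo $k$.

The fourth voice has period $P=(\tau-k^2)M+\Delta$ and $P-|Z\cap[0,P)|$ onsets. The number $\tau-k^2$ exceeds $k^2$ and is not in $I$. So each set $iM+Y$ with $i\in I$ lies wholly on one side of $P$, and the number of onsets depends on $Y$ only through $\sigma$.

The pattern of this voice must be $[0,P)\setminus Z$. Since $2P\ge(\tau+2)M$, we have $Z\subseteq[0,2P)$. Hence the voice causes no collision iff $Z$ is $P$-closed. If $z\in Z$ and $P\le z<\tau M$, then $z-P\in[0,k^2M)\subseteq Z$. If $z=\tau M+y$ with $y\in Y$, then $z-P=k^2M+y-\Delta$. This beat is in $Z$ iff $y<\Delta$ or $y-\Delta\in Y$. \qed
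\end{proof}

For example, for $k=3$ the four voices are as follows.
\begin{center}
\begin{tabular}{l|l|l}
period & onsets & beats played\\ \hline
$3M$ & $3M-\sigma$ & all of $[0,9M)$ except $Y$, $3M+Y$, $6M+Y$\\
$6M$ & $\sigma$ & $3M+Y$, $9M+Y$, $15M+Y$\\
$7M$ & $\sigma$ & $6M+Y$, $13M+Y$, $20M+Y$\\
$11M+\Delta$ & $2M+\Delta-\sigma$ & all free beats of its first period, and their repetitions
\end{tabular}
\end{center}
The last voice compares the copy at $20M$ with the copy at $9M$.

Lemma~\ref{lem:test} tests only one shift. We now choose periods for which this one test enforces the shapes of all the tiles.

\begin{theorem}\label{thm:sim}
Fix $k\ge3$ and $c\ge1$. Take an interval tiling instance with $C$ cells, at most $c$ in each tile, whose length $T$ is divisible by $k$. In polynomial time we can compute an equivalent instance of \KR\ with at most $C+7$ voices and length $O(C^2T)$.
\end{theorem}

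\begin{proof}
Discard the tiles of multiplicity zero, and write $F_i=\{f_{i,0},\dots,f_{i,c_i-1}\}$. Each cell $(i,r)$ will have its own voice.

\smallskip\noindent\emph{Approximate periods.}
Let $\varepsilon=k^{-c}$ and $\delta=(k-2)(k+\varepsilon)$. For each tile we choose a rational $\eta_i$ with $\varepsilon/2<\eta_i<\varepsilon$, and put
\[ \lambda_{i,r}=k+\varepsilon-\frac{1+\eta_i}{(k-1)^r}\qquad(0\le r<c_i). \]
Then $k-1<\lambda_{i,r}<k$, and
\begin{align}
(k-1)\lambda_{i,r}-\delta&=\lambda_{i,r-1}\qquad(r\ge1),\label{eq:rec}\\
(k-1)\lambda_{i,0}-\delta&=1+\varepsilon-(k-1)\eta_i<1.\label{eq:end}
\end{align}

We require the numbers $j\lambda_{i,r}$, over all cells and all $1\le j\le k-1$, to be distinct non-integers. For fixed $i$ they are nonconstant affine functions of $\eta_i$. These functions are distinct, since the value at $\eta_i=-1$ determines $j$, and the slope then determines $r$. Choose the $\eta_i$ one at a time. Each forbidden equality excludes at most one value, so at most $kC(k^2+1+kC)$ values are excluded at each step. With $Q=kC(k^2+1+kC)+2$, we can therefore take $\eta_i=\varepsilon(Q+t)/(2Q)$ for some integer $1\le t<Q$. Then $\delta$ and all the $\lambda_{i,r}$ are multiples of $1/D$, where $D=2Qk^c(k-1)^c$.

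\smallskip\noindent\emph{Exact periods.}
Let $R=k^cT$, $E=3DR$ and $\Delta=\delta E$. Define integers $q_{i,r}$ by
\begin{equation}\label{eq:q}
q_{i,c_i-1}=\lambda_{i,c_i-1}E,\qquad q_{i,r-1}=(k-1)q_{i,r}-\Delta+f_{i,r}-f_{i,r-1}.
\end{equation}
By~\eqref{eq:rec}, each step multiplies the error $|q_{i,r}-\lambda_{i,r}E|$ by $k-1$ and adds less than $T$. Hence
\begin{equation}\label{eq:err}
|q_{i,r}-\lambda_{i,r}E|\le k^{c-1}T .
\end{equation}
In particular, $(k-1)E+T\le q_{i,r}\le kE$. For a multiple $x$ of $1/D$, say that a beat is \emph{near} $x$ if its distance from $xE$ is less than $R$. Since $E/D=3R$, no beat is near two different multiples.

\smallskip\noindent\emph{Guessing a partition.}
The first voice is $(T/k,T/k)$, and it occupies $[0,T)$. The next two come from Lemma~\ref{lem:copy} with $Y=[0,T)$ and our $E$. After them, the only free beats below $kE$ are $(k-1)E+[0,T)$.

Now add the voice $(q_{i,r},m_i)$ for each cell $(i,r)$. These voices have $T$ onsets in total. So their patterns must be $(k-1)E+B_{i,r}$, where the sets $B_{i,r}$ partition $[0,T)$ and $|B_{i,r}|=m_i$. Their later repetitions are
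\[ K_{i,r,j}=(k-1)E+jq_{i,r}+B_{i,r}\qquad(1\le j\le k-1). \]
By~\eqref{eq:err}, all beats of $K_{i,r,j}$ are near $k-1+j\lambda_{i,r}$. These numbers are distinct non-integers greater than $k$, while the beats of $EJ+[0,T)$ are near integers. So every such partition gives a solution for the first $C+3$ voices. It occupies
\[ Y=[0,kE)\;\cup\;(EJ+[0,T))\;\cup\;\bigcup_{i,r,j}K_{i,r,j}\;\subseteq\;[0,k^2E). \]

\smallskip\noindent\emph{Testing the partition.}
Add the four voices of Lemma~\ref{lem:test} with $M=k^2E$, our $\Delta<M$, and $\sigma=|Y|$, which does not depend on the partition. The whole instance has a solution iff some partition makes $Y$ $\Delta$-closed.

Beats below $\Delta+kE$ impose no condition, because $[0,kE)\subseteq Y$. Note that $\delta+k>k^2-k$. The beats of $EJ+[0,T)$, and those of $K_{i,r,j}$ with $j\le k-2$, are near numbers that are at most $k^2-k-1$. By~\eqref{eq:end}, the beats of $K_{i,0,k-1}$ are near a multiple of $1/D$ smaller than $\delta+k$. So all these beats are below $\Delta+kE$.

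This leaves the sets $K_{i,r,k-1}$ with $r\ge1$. By~\eqref{eq:q},
\[ K_{i,r,k-1}-\Delta=(k-1)E+q_{i,r-1}+(B_{i,r}-f_{i,r}+f_{i,r-1}). \]
By~\eqref{eq:rec}, these beats are near $k-1+\lambda_{i,r-1}$. The beats of $Y$ near this number are exactly those of $K_{i,r-1,1}$. Therefore $Y$ is $\Delta$-closed iff
\[ B_{i,r}-f_{i,r}\subseteq B_{i,r-1}-f_{i,r-1}\qquad\text{for all $i$ and all $r\ge1$}. \]
Both sides have $m_i$ elements. So the condition says that $B_{i,r}=U_i+f_{i,r}$ for a set $U_i$ independent of $r$. In other words, the partition is a tiling.

There are $1+2+C+4$ voices, and all periods are $O(E)=O(C^2T)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}, part 1]
The shift system of Lemma~\ref{lem:shift} has an exact admissible family iff $N\in\LL$. Apply Lemma~\ref{lem:tile} with $T=2k(|V|+\rho)L$, and then Theorem~\ref{thm:sim}. The length is $(N+2)^{O(1)}$. There are at most $4|V|+2\rho+8$ voices, and this bound depends on neither $N$ nor $k$. \qed
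\end{proof}

\section{A Common Horizon (\HR)}

The previous construction needs the fast voices to stop early. With a common horizon we use a different effect: an onset placed late in its pattern is cut off by the horizon, and so it is played one time fewer. We control which voices meet by labeling pairs of voices with primes, a device familiar from periodic maintenance~\cite{barnoy}.

\begin{lemma}\label{lem:graph}
Fix a simple graph $G$ without isolated vertices, with distinct primes $g_e$ on its edges. Give each vertex $l$ a width $W_l\ge1$ and a count $m_l\le W_l$, such that $W_l\equiv W_{l'}\pmod{g_e}$ for every edge $e=ll'$. In polynomial time we can compute an instance of \HR\ of length $O(\max_l W_l)$, with one voice per vertex and one more voice, that has the following property. It is solvable iff there are sets $U_l\subseteq[0,W_l)$ with $|U_l|=m_l$ and
\begin{equation}\label{eq:conf}
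u-u'\ne j\,\frac{W_l-W_{l'}}{g_e}
\end{equation}
for all edges $e=ll'$, all $u\in U_l$ and $u'\in U_{l'}$, and all $1\le j<g_e$.
\end{lemma}

\begin{proof}
Let $k_l$ be the product of the primes at $l$, let $K$ be the product of all the primes, and let $W=\max_l W_l$. Take the least $H>2WK^2$ with $H\equiv-W_l\pmod{g_e}$ for every edge $e$ and both its ends $l$. It exists by the Chinese remainder theorem. Vertex $l$ gets the voice $(p_l,m_l)$, where $p_l=(H+W_l)/k_l$. Then $W<p_l\le H$. The extra voice has period $H$ and $H-\sum_lm_l(k_l-1)$ onsets. This number is positive, since $G$ has at most $2K$ vertices.

Write an onset of voice $l$ as $p_l-1-u$, with $u\in[0,p_l)$. It is played on the beats $jp_l-1-u$ for $1\le j<k_l$. It is played once more, for $j=k_l$, iff $u\ge W_l$. The extra voice can use any beats. It fits iff the other voices play at most $\sum_l m_l(k_l-1)$ beats, that is, iff all their onsets have $u<W_l$.

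Take such onsets $u$ and $u'$ of different voices $l$ and $l'$. Put $\theta=j/k_l$ and $\theta'=j'/k_{l'}$, where $1\le j<k_l$ and $1\le j'<k_{l'}$. A collision means that
\[ (\theta-\theta')H=(\theta'W_{l'}-u')-(\theta W_l-u). \]
The right side has absolute value below $2W$. If $\theta\ne\theta'$, the left side has absolute value at least $H/K^2>2W$. So $\theta=\theta'$ and $u-u'=\theta(W_l-W_{l'})$. The common values of $\theta$ and $\theta'$ are the multiples of $1/\gcd(k_l,k_{l'})$ strictly between $0$ and $1$. This gcd is $g_e$ if $e=ll'$ is an edge, and it is $1$ otherwise. So the collisions are exactly the failures of~\eqref{eq:conf}. \qed
\end{proof}

An edge forbids a whole progression of differences, whereas a rule forbids only one. We remove the unwanted differences by confining each set $U_l$ to short windows.

\begin{proof}[of Theorem~\ref{thm:main}, part 2]
Start from the shift system of Lemma~\ref{lem:shift}. For each rule fix three primes $g_1,g_2,g_3$ with $g_2<g_3<g_1/3$, using different primes for different rules. Multiply $L$, all shifts and all counts by the product of the differences $g_3-g_2$. The residue classes modulo this constant are independent copies of the old system. So (a) still holds, and (b) holds by averaging over the classes.

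\smallskip\noindent\emph{Main vertices.}
Each main vertex $l$ has a width $W_l$ and a window size $w_l$. Let $W_0$ be a number to be fixed below. Each type $v$ is a vertex with $W_v=W_0$ and $w_v=L$. For a rule $(v,v',s)$, define the integers
\[ o_1=L,\qquad o_2=\frac{(g_1-g_3)L+g_3s}{g_3-g_2},\qquad o_3=o_2+L-s. \]
They satisfy $o_3\ge o_2\ge2L$ and $g_1o_1+g_2o_2=g_3o_3$. Add two new vertices $a,b$ and the edges $va$, $ab$, $bv'$, with the primes $g_1,g_2,g_3$ in this order. Put
\[ W_a=W_0+g_1o_1,\quad w_a=2L,\qquad W_b=W_0+g_3o_3,\quad w_b=o_2+2L. \]
Then $W_b-W_a=g_2o_2$. The counts are
\[ m_v=2\mu_v,\qquad m_a=2(2L-\mu_v),\qquad m_b=2(o_2+\mu_v). \]

\smallskip\noindent\emph{Windows.}
Attach to each main vertex $l$ a leaf $l^*$, by an edge with a fresh prime $g$. Put $m_{l^*}=W_{l^*}=W_l-gw_l$. Take
\[ W_0=\max(g_3o_3)+(g_{\max}+2)\max_l w_l=O(L), \]
where the first maximum is over the rules and $g_{\max}$ is the largest prime used. Then $W_{l^*}\ge w_l$, and Lemma~\ref{lem:graph} applies.

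The set $U_{l^*}$ must be all of $[0,W_{l^*})$. By~\eqref{eq:conf}, it excludes from $U_l$ the intervals $jw_l+[0,W_{l^*})$ for $1\le j<g$. Their union is $[w_l,W_l-w_l)$. So the leaf has exactly the effect of confining $U_l$ to the \emph{low window} $[0,w_l)$ and the \emph{high window} $[W_l-w_l,W_l)$.

For main vertices $l$ and $l'$, a high position of one and a low position of the other differ by more than $|W_l-W_{l'}|$, so they never conflict. The reflections $u\mapsto W_l-1-u$ exchange the two windows. They preserve~\eqref{eq:conf}, with $j$ replaced by $g_e-j$. So the low windows and the high windows form two identical problems, linked only by the counts.

In the low windows, every $j\ge2$ leads outside the window, since $2o_1\ge w_a$ and $2o_3\ge2o_2\ge w_b$. Writing $(l,u)$ for position $u$ of vertex $l$, the conflicts of a rule are therefore exactly
\[ (v,u)\sim(a,u+L),\qquad (a,x)\sim(b,x+o_2),\qquad (v',u')\sim(b,u'+o_3), \]
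for $u,u'\in[0,L)$ and $x\in[0,2L)$.

\smallskip\noindent\emph{Correctness.}
Let $N\in\LL$, and let $(B_v)$ be exact and admissible. In the low windows, give each type $v$ the set $B_v$. For each rule, give $a$ the set $[0,2L)\setminus(B_v+L)$, and give $b$ the set $[0,o_2)\cup(B_v+L+o_2)$. The first two kinds of conflict are avoided by construction. The third would need some $u'\in B_{v'}$ with $u'-s\in B_v$, which the rule forbids. Reflecting these sets into the high windows gives the required counts.

Conversely, take any solution. After reflecting if necessary, the low windows hold at least half of the elements chosen at main vertices. That is at least $\sum_v\mu_v+\sum_b w_b$ elements. Let $B_v=U_v\cap[0,L)$. Call a rule $(v,v',s)$ together with a position $u\in B_v$ a \emph{violation} if $u+s\in B_{v'}$.

The low windows of $a$ and $b$ consist of $2L$ conflicting pairs and $o_2$ single positions, so they hold at most $w_b$ elements. A violation at $u$ leaves the pair $(a,u+L)$, $(b,u+L+o_2)$ empty, because $u+L+o_2=(u+s)+o_3$. Different violations leave different pairs empty. Hence $\sum_v|B_v|$ is at least $\sum_v\mu_v$ plus the number of violations. Deleting $u$ from $B_v$ for each violation gives an admissible family with at least $\sum_v\mu_v$ elements. By Lemma~\ref{lem:shift}(b), $N\in\LL$.

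The number of voices is the constant $2|V|+4\rho+1$, and the length is $O(L)$. \qed
\end{proof}

A constraint solver has one variable per beat, so its natural input size is the length $n$. For fixed $h$ there are only polynomially many instances of length at most $n$. NP-hardness in this encoding would therefore imply $\mathrm{P}=\mathrm{NP}$~\cite{mahaney}. The second item below gives the exact replacement, in the manner of Book's theorem on tally languages~\cite{book}.

\begin{corollary}
Let $h\ge h_0$ and $k\ge3$ be fixed.
\begin{enumerate}
\item[(1)] With at most $h$ voices and numbers in binary, neither \KR\ nor \HR\ is in NP. In particular, neither is in P.
\item[(2)] With at most $h$ voices, each of the two problems can be solved in time polynomial in $n$ iff $\mathrm{E}=\mathrm{NE}$. So a polynomial \DC\ propagator for \SPH, even one that works only on full domains, would imply $\mathrm{EXP}=\mathrm{NEXP}$.
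\item[(3)] With an unbounded number of voices and numbers in unary, \KR\ is NP-complete.
\end{enumerate}
\end{corollary}

\begin{proof}
Item (1) follows from $\mathrm{NP}\ne\mathrm{NEXP}$.

For (2), both reductions have $n\le(N+2)^{O(1)}$. An algorithm polynomial in $n$ would put $\LL$ in E, and hence all of NE. Conversely, both problems are in NE, and an instance has $O(h\log n)$ bits. If $\mathrm{E}=\mathrm{NE}$, they can be solved in time $n^{O(h)}$.

For (3), membership in NP is clear. Deciding 3-colorability is NP-complete for graphs of maximum degree four~\cite{gj}. It is expressed by a shift system with $L=3$, a type of count 1 for each vertex, and a rule $(v,v',0)$ for each edge. Apply Lemma~\ref{lem:tile}, and then Theorem~\ref{thm:sim} with $c=6$. \qed
\end{proof}

\section{Two Voices or Two Repetitions}

The model that performed best on the basic problem in the experiments of~\cite{nsw} posts one \SPB\ constraint per voice, and propagates each separately. We now determine how many of these can be propagated together. Each voice has its own value $d_l$ and its own number of repetitions $k_l$, so $H_l=k_lp_l$.

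\begin{theorem}\label{thm:two}
On arbitrary domains, enforcing \DC\ on a conjunction of two \SPB\ constraints takes polynomial time. For three constraints it is NP-hard.
\end{theorem}

\begin{proof}
For two voices it suffices to decide whether a support exists, since we can then test each value in turn. Treat all values other than $d_1$ and $d_2$ as $0$. Let the periods be $p$ and $q$, and let $H=\min(H_1,H_2)$. Boolean variables $x_a$ and $y_b$ say that $a$ is in the first pattern and $b$ is in the second.

A beat $t\ge H$ constrains at most one variable. A beat $t<H$, with $a=t\bmod p$ and $b=t\bmod q$, imposes $\neg(x_a\wedge y_b)$. It also imposes $\neg x_a$, $\neg y_b$ or $x_a\vee y_b$ if its domain lacks $d_1$, $d_2$ or $0$, respectively. Different residue classes modulo $\gcd(p,q)$ share no variable. So we can compute the achievable pairs of onset counts in each class, and add them up by dynamic programming. After renumbering the beats of a class, we may assume that $p$ and $q$ are coprime.

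On the circle $\mathbb Z_{pq}$, place $x_a$ at the point $\xi$ that is $a$ modulo $p$ and $0$ modulo $q$. Place $y_b$ at the point $\eta$ that is $0$ modulo $p$ and $-b$ modulo $q$. Then $(\xi-\eta)\bmod pq$ is the first beat with residues $a$ and $b$. So the two variables share a beat below $H$ iff $\xi$ lies in the arc $[\eta,\eta+H')$, where $H'=\min(H,pq)$.

If all $y_b$ are false, only unary conditions remain. Otherwise the true $y$-points cut the circle into arcs $[\eta,\eta')$, where a single point gives the whole circle. An $x$-point in such an arc conflicts with some true $y$-point iff it lies in $[\eta,\eta+H')$. The $y$-points inside the arc are false, so their clauses $x_a\vee y_b$ force $x_a$ to be true. Suppose the way from such a $y_b$ to $x_a$ reaches $\eta'$. Then $x_a$ conflicts with $\eta'$, and the arc is infeasible. Otherwise $x_a$ lies in the same arc.

So from $\eta$ and $\eta'$ alone we can check all conditions of the arc, including the unary ones, and find the possible numbers of true $x$-points in it. For each choice of one true $y$-point, go once around the circle. Store for each $y$-point the pairs of counts with which it can be reached as a true point. This takes polynomial time.

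For three voices we reduce from the following NP-complete problem~\cite{gj}: does a given bipartite graph contain a complete bipartite subgraph with $\kappa$ vertices on each side? By adding isolated vertices, we may take the sides to be $[0,p)$ and $[0,q)$, with $p>\kappa$ odd and $q=p+2$. Let $n=2pq$, let all voices play until $n$, and allow $0$ everywhere.
\begin{itemize}
\item The voice $(pq,\kappa^2)$ is allowed on beat $t$ iff $(t\bmod p,\,t\bmod q)$ is an edge.
\item The voice $(2p,\,p-\kappa)$ is allowed on the even beats.
\item The voice $(2q,\,q-\kappa)$ is allowed on the odd beats.
\end{itemize}
The first voice selects $\kappa^2$ edges, and plays each on one even and one odd beat. The other two voices each select all but $\kappa$ vertices of one side, and they never meet each other. There is no collision iff the selected edges avoid the selected vertices. So a support exists iff some $\kappa$ vertices on each side span $\kappa^2$ edges. \qed
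\end{proof}

On full domains, the same circle gives a formula.

\begin{corollary}
Take two voices $(p,m_1)$ and $(q,m_2)$ with $p,q$ coprime and $m_1,m_2\ge1$. Let $H=\min(H_1,H_2)\ge p+q-1$. There is a solution iff
\[ H+(m_1-1)q+(m_2-1)p<pq . \]
\end{corollary}

\begin{proof}
Both statements are false if $H\ge pq$, so let $H<pq$. The $x$-points are the multiples of $q$, and the $y$-points are the multiples of $p$. Suppose the true points of a solution form $s\ge1$ runs of each kind around the circle. A step from a true $y$-point to a true $x$-point has length at least $H$. A step from a true $x$-point to a true $y$-point has length at least $1$. So
\[ pq\ge(m_1-s)q+(m_2-s)p+s(H+1), \]
and the right side is smallest for $s=1$.

Conversely, choose $\xi$ and $\eta$ with $\xi-\eta\equiv H$. Take $m_1$ consecutive $x$-points starting at $\xi$, and $m_2$ consecutive $y$-points ending at $\eta$. All their differences lie in $[H,pq)$. \qed
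\end{proof}

In the example of Section 3 we have $20+7+5<35$. A third onset in either voice would make the instance unsatisfiable.

The assumption $k\ge3$ in Theorem~\ref{thm:main} also marks a change of behavior.

\begin{theorem}
For every fixed $h$, 2-\textsc{Rhythms} with at most $h$ voices has a randomized algorithm that runs in time polynomial in $n$.
\end{theorem}

\begin{proof}
Merge the voices that have equal periods. Form a graph on the beats, with an edge $\{a,a+p_l\}$ of weight $(n+1)^{l-1}$ for each voice $l$ and each $a\in[0,p_l)$. Reject if $2\sum_lm_l>n$. Otherwise add $n-2\sum_lm_l$ vertices, joined to all beats by edges of weight $0$. A solution exists iff there is a perfect matching of weight $\sum_lm_l(n+1)^{l-1}$.

Replace each edge of weight $w\ge1$ by a path of $2w-1$ edges, and color its odd-numbered edges red. We now ask for a perfect matching with a prescribed number of red edges. This can be decided in randomized polynomial time~\cite{mvv}. \qed
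\end{proof}

\section{Density Below One}

The \emph{density} of an instance is $\sum_lm_l/p_l$. Suppose that $h$ and $k$ are fixed and that the density is bounded below 1 by a fixed margin. We show that every instance whose periods are all long enough is then satisfiable. The proof is a standard Bohr set construction.

\begin{theorem}
Take $h$ voices with $H_l\le kp_l$ for all $l$. Let $P=\min_lp_l$ and $Q=\lfloor P^{1/h}\rfloor$. If the density is at most $1-2h(k+1)/Q$, then a solution exists, and it can be found in time polynomial in $n$ and $h$.
\end{theorem}

\begin{proof}
At most $h-1$ of the ratios $p_l/P$ are non-integers. By Dirichlet's theorem on simultaneous approximation, there are integers $1\le r\le Q^{h-1}$ and $r_l$ with $|rp_l/P-r_l|\le1/Q$ for all $l$. We find them by trying each $r$. The hypothesis forces $Q\ge4$, so $r_l\ge1$. Also $r_l/p_l\le r/P+1/(Qp_l)\le2/Q$.

On the circle $\mathbb R/\mathbb Z$, choose half-open arcs $I_l$ of length $m_l/p_l+2/Q$, separated by gaps of at least $2k/Q$. The density bound leaves room for this. Let $g=\gcd(r_l,p_l)$. As $a$ runs over $[0,p_l)$, the point $ar_l/p_l$ visits each multiple of $g/p_l$ exactly $g$ times. Since $g/p_l\le2/Q$, at least $m_l$ positions $a$ land in $I_l$. Take $m_l$ of them as the pattern of voice $l$.

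If voice $l$ plays beat $t$, then $tr_l/p_l\in I_l$. Since $t<kp_l$, the point $tr/P$ is at distance less than $k/Q$ from $I_l$. This can hold for only one arc. \qed
\end{proof}

\section{Conclusions}

The multi-voice \SP\ constraint is intractable even on full domains. With numbers in binary, asynchronous rhythms is NEXP-complete for some fixed number of voices, both for any fixed number $k\ge3$ of repetitions and for a common horizon. For interchangeable onsets and arbitrary domains, two voices can be propagated together in polynomial time, and three are NP-hard.

The constant $h_0$ comes from a fixed Turing machine. It is far larger than any real ensemble, and we have not tried to reduce it. The complexity on full domains remains open for small numbers of voices, starting with three. Our reduction for a common horizon uses one voice whose period equals the horizon, and we do not know whether that voice can be avoided.

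\end{document}
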